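# Hardness of learning under symmetries beyond correlational queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether shallow invariant networks can be learned by statistical query (SQ) algorithms. Kiani, Le, Lawrence, Jegelka and Weber proved that, under Gaussian inputs, one-hidden-layer graph and convolutional networks are exponentially hard for *correlational* queries (CSQ). We show that they are hard for *all* statistical queries, even with exact labels and polynomially bounded weights. For bias-free ReLU convolutional networks with $n$ inputs and $\Theta(n)$ channels, the bound is $\exp(\Omega(\sqrt n))$. For graph networks with biases and $d$ features, it is $\exp(\Omega(d))$ on every fixed nonempty graph. In the CSQ model we obtain $\exp(\Omega(n))$ at polynomial width for every permutation group and every frame. We also determine, up to a constant in the exponent, the SQ complexity of their Boolean graph networks.

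## 1 Introduction

Graph neural networks (GNNs), convolutional networks (CNNs) and frame-averaged networks enforce a symmetry by applying one set of weights to many views of the input. Kiani et al. (2024) asked whether this makes learning computationally easy. They gave a negative answer for CSQ algorithms, which model gradient descent on the squared loss.

Their results for Gaussian inputs leave two gaps. First, a correlational query is linear in the label, so it does not capture other losses, or algorithms that filter examples by label. For ordinary ReLU networks, filtering provably beats the CSQ bounds (Chen et al., 2021). Second, their exponential bound for group averaging requires a group of polynomial size. Their bound for other frames is quasi-polynomial, assumes sign invariance, and is vacuous for the average over $S_n$.

**Question.** *Do one-hidden-layer invariant networks remain hard for arbitrary statistical queries? Can a large group or a well-chosen frame remove the hardness?*

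**Our contributions.** Our main results, Theorems 4–6, are general SQ lower bounds for one-hidden-layer GNNs, CNNs and canonicalized networks. Theorem 7 shows that in the CSQ model no permutation group and no frame removes the hardness. The table lists bounds on $q/\tau^2$ for $q$ queries of tolerance $\tau$. The exponent $a$ is any constant below $1/2$, which is what the earlier proofs give. The last four rows take the feature dimension to be fixed.

| Class | Kiani et al. | This paper |
|---|---|---|
| Boolean GNN on random graphs | SQ, $e^{n^a}$ | SQ, $e^{\Theta(\sqrt n\log^{3/2}n)}$ (Thm. 3) |
| GNN on a fixed graph, width $\Theta(d)$ | CSQ, $e^{d^a}$ | **SQ**, $e^{\Omega(d)}$, with biases or a shifted ReLU (Thm. 4) |
| Same, bias-free ReLU, invertible graph matrix | CSQ, $e^{d^a}$ | **SQ**, $e^{\Omega(\sqrt d)}$ (Thm. 5) |
| Bias-free CNN, width $\Theta(n)$ | CSQ, $e^{n^a}$ | **SQ**, $e^{\Omega(\sqrt n)}$ (Thm. 6) |
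| Singleton frame, polynomial width | CSQ, $n^{\Omega(\log n)}$ if sign-invariant | **SQ**, $e^{\Omega(n)}$ (Thm. 6) |
| Group of polynomial size, width $\Theta(n)$ | CSQ, $e^{n^a}$ | CSQ, $e^{\Omega(n)}$ (Thm. 7) |
| Any group and frame, width $O(n^3)$ | none | CSQ, $e^{\Omega(n)}$ (Thm. 7) |

The SQ proofs use two ideas. We build the network from narrow bumps, so that few of the shared copies are active at once and only small sets of copies need to be analyzed. To dispense with biases, we place the bumps on a grid of hyperbolic sines. An exact cancellation then makes their output law almost independent of the mean and scale of a Gaussian input.

### 1.1 Related work

The closest work is Kiani et al. (2024), whose function classes we use. It builds on the CSQ bounds of Goel et al. (2020) and Diakonikolas et al. (2020). Theorem 7 reuses the planar function of the latter.

Vempala and Wilmes (2019) observed that a finite class whose members differ almost everywhere can be learned with logarithmically many general queries. Our Gaussian hard classes are infinite. Chen et al. (2022) proved noise-free SQ bounds for two hidden layers, and our Lemma 2 is an approximate form of their pairwise independence argument.

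Periodic ridge functions are a known source of hardness. They appear in bounds for Lipschitz queries (Song et al., 2017) and general queries (Diakonikolas et al., 2023), and in cryptographic bounds with noisy labels (Song et al., 2021; Li et al., 2024). Li et al. realize a truncated periodic function exactly by ReLUs with biases, as we do in Theorem 4. Our Fourier estimate there is the smoothing argument of Micciancio and Regev (2007). The SQ bounds for index models (Damian et al., 2024; Diakonikolas et al., 2025) hide a uniformly rotated low-dimensional subspace. They do not apply directly to CNNs, where the shifts of one filter span the whole input space.

Bias-free networks with *positive* output weights were recently shown to be learnable in polynomial time (Diakonikolas et al., 2026; Zheng, 2026). The one-vertex case of Theorem 5 rules out an SQ extension to signed weights. We know of no earlier noise-free superpolynomial SQ bound for bias-free one-hidden-layer ReLU networks, even without symmetry.

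## 2 Background and notation

We write $\sigma(t)=\max(t,0)$, $\mathrm{TV}$ for total variation distance, and $\|f\|$ for the $L^2$ norm under the input distribution. The letters $C,c$ denote large and small positive absolute constants, which may change between occurrences.

A *network of width $k$* is a function $h(x)=\sum_{j\le k}\alpha_j\sigma(\langle w_j,x\rangle+b_j)$. It is *bias-free* if every $b_j$ is zero. A *tent* is a function that rises linearly from $0$ to $1$, falls linearly back to $0$, and vanishes elsewhere. It is a combination of three ReLUs.

### 2.1 SQ learning framework

For a target $f$, an SQ oracle answers a measurable query $\phi(X,y)\in[-1,1]$ with any number within $\tau$ of $\mathbb E\,\phi(X,f(X))$. A CSQ oracle answers a query $\phi(X)$ with any number within $\tau$ of $\langle\phi,f\rangle$. We allow all correlational queries with $\|\phi\|\le1$.

**Definition 1.** An algorithm *learns* a class of nonzero functions if, for each target $f$ in the class and each valid oracle, it returns with probability at least $2/3$ a function $\hat f$ with $\|f-\hat f\|<\|f\|$. The class is *$K$-hard* if every SQ algorithm that learns it with at most $q$ queries of tolerance $\tau$ has $q\ge K\tau^2$. We define *$K$-CSQ-hard* in the same way.

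Thus even beating the zero predictor takes $K^{1/2}$ queries or tolerance at most $K^{-1/4}$. For $\pm1$-valued $f$ and $\hat f$, the goal is classification error below $1/4$.

**Lemma 2 (Approximate pairwise independence).** *Let $F$ be a random function. Suppose that, for each pair of inputs, the law of $(F(X),F(X'))$ is within total variation $\Delta(X,X')$ of a product law, and that $\mathbb E\Delta\le\eta$ for independent inputs $X,X'$. Let $E$ be an event of probability $p>0$ given which $F$ and $-F$ have the same law. Then the functions taken by $F$ on $E$ form a $p/(36\eta)$-hard class.*

The proof is in Appendix A.

## 3 Warm up: Boolean GNNs on random graphs

Let $A$ be uniform in $\{0,1\}^{n\times n}$. The two-hidden-layer GNNs of Kiani et al. compute $O(n)$ features $\mathbf 1^\top\sigma(a_j+b_jA\mathbf 1)$ and pass them to a network of width $O(n)$. They depend only on the histogram $H(A)$, where $H_i$ counts the vertices of out-degree $i$, for $0\le i\le n$.

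**Family of hard functions.** Let $Q\in(n,2n]$ be a power of two. For $s\in\mathbb Z_Q^{n+1}$ and $b\in\mathbb Z_Q$, set $F_{s,b}(A)=1$ if $(b+\langle s,H(A)\rangle)\bmod Q<Q/2$, and $F_{s,b}(A)=-1$ otherwise.

**Theorem 3 (Tight bound in the number of nodes).** *The functions $F_{s,b}$ are GNNs of this form, and they form an $\exp(\Omega(\sqrt n\log^{3/2}n))$-hard class. Conversely, all $\pm1$-valued functions of $H(A)$ can be learned to classification error $3/n$ with $q/\tau^2\le\exp(O(\sqrt n\log^{3/2}n))$.*

*Proof sketch.* Graphs with different histograms receive independent labels. About $\sqrt{n\log n}$ entries of the histogram carry $\Theta(\log n)$ bits each. Appendix A gives the full proof.

## 4 SQ lower bounds for GNNs

**One-hidden-layer GNNs.** Let $X\in\mathbb R^{n\times d}$ have independent standard Gaussian entries. Let $A$ be an $n\times n$ graph matrix, such as an adjacency matrix or Laplacian, with rows $a_1,\dots,a_n$. A GNN of width $k$ is
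$$f(X,A)=\sum_{i=1}^n h(X^\top a_i),$$
where $h$ is a network of width $k$. For bias-free $h$ this is the class $\mathbf 1^\top\sigma(AXW)\alpha$ of Kiani et al.

### 4.1 Arbitrary graphs

**Family of hard functions.** Let $T$ be a finite sum of narrow tents centered at half-integers. We take $h(x)$ proportional to $T(\langle w,x\rangle)-T(\langle w',x\rangle)$, for independent Gaussian vectors $w,w'$.

**Theorem 4 (Exponential SQ lower bound for GNNs).** *Let $A$ be a fixed or random integer matrix, independent of $X$ and visible to the learner. Assume that its rows have norm at most $R$ and that $\Pr[A\ne0]\ge p$. If $s=\min(d,k/R)\ge C\ln(2n/p)$, then the GNNs of width $k$ contain an $e^{cs}$-hard class. Its members have norm in $[1,2]$ and weights bounded by $\mathrm{poly}(n,d,k,1/p)$.*

For adjacency matrices and Laplacians we have $R=O(n)$. Width $O(nd)$ therefore gives $e^{\Omega(d)}$, and $n$ may grow with $d$.

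The theorem also holds for bias-free GNNs with the fixed activation $\sigma(t-1)$. Indeed, every tent lies on one side of zero. It is therefore a combination of the functions $\sigma(t/t_l-1)$, where the $t_l$ are its three knots.

*Proof sketch.* Take at most $cs$ rows, from two independent inputs. The phases $\langle a_i,Xw\rangle \bmod 1$ are nearly uniform subject to the integer relations among those rows. Inclusion–exclusion extends this comparison to all the tent values at once. See Appendices B and C.

### 4.2 Removing the biases

**Family of hard functions.** Now let $T$ be the sum, over $|j|\le J$, of the tents with peak at $\sinh(j\delta)$ and feet at $\sinh(j\delta\pm\omega)$. For $x\in\mathbb R^D$ with first coordinate $x^{(1)}$, put
$$h_w(x)=|x^{(1)}|\;T\!\left(\frac{\langle w,x\rangle}{\rho\sqrt D\,x^{(1)}}\right).\tag{1}$$
Appendix D sets the parameters and shows that $h_w$ is a bias-free ReLU network. We again take $h$ proportional to $h_w-h_{w'}$.

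Choose one unit vector on each line spanned by a nonzero row of $A$. Let $\lambda_m(A)$ be the least eigenvalue among the Gram matrices of at most $m$ of these vectors.

**Theorem 5 (SQ lower bound for bias-free GNNs).** *Fix a real matrix $A$ with a row of norm at least one, and suppose $\lambda=\lambda_m(A)>0$. If $C\ln(2n/\lambda)\le m\le d/32$ and $k\ge Cm^2/\lambda$, then the bias-free ReLU GNNs of width $k$ contain an $e^{m/10}$-hard class. Its members have norm in $[1,2]$ and weights bounded by $\mathrm{poly}(n,k)$.*

For any fixed invertible $A$ the bound is $\exp(\Omega(\min(d,\sqrt k)))$. Taking $n=1$ gives this bound for ordinary bias-free networks.

*Proof sketch.* Given the inputs, a few arguments of $T$ in (1) form a well-conditioned Gaussian vector. We split off independent noise from each coordinate. After $T$ is applied, that noise erases almost all dependence on the rest. See Appendix D.

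## 5 Lower bounds for CNNs and frame averaging

**Frame averaging.** Let $G\le S_n$ permute the rows of a standard Gaussian $X\in\mathbb R^{n\times d}$ with columns $X_j$. A *frame* (Puny et al., 2022) is a measurable map $\mathcal F$ from inputs to nonempty subsets of $G$ with $\mathcal F(gX)=g\mathcal F(X)$. As in Kiani et al., the class $\mathcal H_{\mathcal F}^k$ consists of the functions
$$f(X)=\frac1{\sqrt{|\mathcal F(X)|}}\sum_{g\in\mathcal F(X)}\sum_{j=1}^d h(g^{-1}X_j),$$
where $h$ is a bias-free ReLU network of width $k$. Cyclic shifts with $\mathcal F\equiv G$ give CNNs with $k$ channels.

### 5.1 General statistical queries

**Theorem 6 (SQ lower bound for frame averaging).**

*(a) Let $V\subseteq\mathbb R^n$ be a $G$-invariant subspace of dimension $D$. Suppose each $g\in G$ acts on $V$ either as the identity or with trace at most $\chi$ in absolute value, where $\chi\ge1$. If*
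$$s=\min\big(\sqrt k,\ \sqrt D,\ D/\chi\big)\ge C\ln(2d|G|),$$
*then for every frame, $\mathcal H^k_{\mathcal F}$ contains an $e^{cs}$-hard class with weights bounded by $\mathrm{poly}(d,k,|G|)$.*

*(b) Let $G\le S_n$ be arbitrary and $|\mathcal F(X)|=1$ almost surely. If $n\ge C$, $d\le n/4$ and $k\ge Cn^{16}$, then $\mathcal H^k_{\mathcal F}$ contains an $e^{cn}$-hard class with weights bounded by $\mathrm{poly}(n)$.*

*In both cases the members of the hard class have norm in $[1,2]$.*

*Proof sketch.* We use (1) again. The trace condition makes any $cs$ translates of a Gaussian vector nearly orthogonal. For a singleton frame, a small-ball estimate survives a union bound over the whole group. See Appendix D.

**Examples.** Take $k=\Theta(n)$ and $d,|G|\le\mathrm{poly}(n)$.

- With $V=\mathbb R^n$, the trace counts fixed points. Part (a) gives $e^{\Omega(\sqrt n)}$ whenever nonidentity elements fix $O(\sqrt n)$ points. This covers convolution over any group of order $n$, the dihedral group, and the symmetries of a periodic square image.
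- An abelian group has either at least $\sqrt n$ orbits or an orbit of size at least $\sqrt n$. Let $V$ consist of the fixed vectors in the first case, and of the vectors supported on that orbit in the second. Then $\chi=1$ and the bound is $e^{\Omega(n^{1/4})}$.

At the larger width in part (b), the theorem also covers networks that sort their input.

### 5.2 Correlational queries for every group and frame

**Theorem 7 (CSQ lower bound for all frames).** *Let $k\ge4$ and $\ell=2\lfloor k/4\rfloor$. For every $G\le S_n$ and every frame, $\mathcal H^k_{\mathcal F}$ contains a class of unit-norm functions that is $K$-CSQ-hard with*
$$K=\frac{(1+\ell/n)^{(n-1)/2}}{6d|G|}.$$
*The same holds for bias-free GNNs with any fixed real $A\ne0$, with $K=(1+\ell/d)^{(d-1)/2}/(6n)$.*

If $k=\Theta(n)$ and $d|G|=2^{o(n)}$, the first bound is $e^{\Omega(n)}$. If $k\ge4n^3$, it is at least $n^{n-1}/(6d\,n!)=e^{\Omega(n)}/d$ for every group and frame.

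*Proof sketch.* We embed the planar function of Diakonikolas et al. (2020) by a Gaussian matrix. Its covariance kernel is then pointwise nonnegative, so on average no frame can cause cancellation. See Appendix E.

## 6 Discussion

The hardness of shallow invariant networks persists when the learner may process the labels arbitrarily within the SQ model. It also persists under independent label noise of known law, since a query to noisy labels averages to a query to exact ones.

Some cases remain open. For averages over groups that fail the conditions of Theorem 6(a), and for bias-free ReLU GNNs with short linear relations among nonparallel rows, we prove only CSQ hardness. For very narrow GNNs, our results do not imply the CSQ tolerance $d^{-\Omega(k)}$ of Kiani et al. Finally, SQ bounds do not exclude lattice-based algorithms, which learn some periodic functions from exact labels (Song et al., 2021). We do not know whether (1) resists them.

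## Appendix A. Pairwise independence and the Boolean case

**Proof of Lemma 2.** For a query $\phi$, put $S_\phi=\mathbb E_X\phi(X,F(X))$. Then
$$\operatorname{Var}S_\phi=\mathbb E_{X,X'}\operatorname{Cov}_F\big(\phi(X,F(X)),\phi(X',F(X'))\big)\le6\eta.$$
Indeed, passing to the product law changes the mean of the product by at most $2\Delta$, and the product of the means by at most $4\Delta$. Hence $\Pr[|S_\phi-\mathbb ES_\phi|>\tau\mid E]\le6\eta/(p\tau^2)$.

Let the oracle answer $\mathbb ES_\phi$ whenever that answer is valid, and fix the learner's random bits. The run in which every answer is $\mathbb ES_\phi$ has queries and an output $\hat f$ that do not depend on $F$. Given $E$, the actual run differs from it with probability at most $6q\eta/(p\tau^2)$.

The inequality $\|F-\hat f\|<\|F\|$ forces $\langle F,\hat f\rangle>0$. By symmetry this has conditional probability at most $1/2$. Averaging over the random bits gives $2/3\le1/2+6q\eta/(p\tau^2)$. ∎

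**Proof of Theorem 3.** *Representation.* As Kiani et al. observed, the features $\mathbf 1^\top\sigma(1-j+A\mathbf 1)$, for $0\le j\le n$, are an invertible triangular linear transform of $H$. So $b+\langle s,H\rangle$ is affine in these features. With representatives in $\{0,\dots,Q-1\}$, it is an integer in $[0,(n+1)Q)$. The label changes sign at most $2(n+1)$ times on this range, so $O(n)$ ReLUs interpolate it.

*Lower bound.* Draw $s,b$ uniformly. Adding $Q/2$ to $b$ negates $F_{s,b}$. If $H\ne H'$, then $H\not\equiv H'\pmod Q$. Thus $\langle s,H'-H\rangle$ is uniform on a nonzero subgroup of $\mathbb Z_Q$, and every such subgroup contains $Q/2$. Also, $b+\langle s,H\rangle$ is uniform and independent of $s$. The two labels are therefore independent, and Lemma 2 applies with $p=1$ and $\eta=\Pr[H=H']$.

The degrees are independent, and each equals $i$ with probability $p_i=2^{-n}\binom ni$. So $H$ has the law of independent $\mathrm{Poisson}(np_i)$ variables conditioned to sum to $n$. That event has probability at least $1/(e\sqrt n)$. For $|i-n/2|\le\frac14\sqrt{n\ln n}$ and large $n$, Stirling's formula gives $np_i\ge n^{1/4}$. Every atom of $\mathrm{Poisson}(\mu)$ is at most $C\mu^{-1/2}$. Hence
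$$\eta\le\max_z\Pr[H=z]\le e\sqrt n\,(Cn^{-1/8})^{\frac12\sqrt{n\ln n}-1}=\exp(-\Omega(\sqrt n\log^{3/2}n)).$$

*Upper bound.* By Hoeffding's inequality, all degrees lie within $\sqrt{n\ln n}$ of $n/2$ except with probability $2/n$. At most $S=(n+1)^{2\sqrt{n\ln n}+1}$ histograms have this property. For each such $z$, query $y\,\mathbb 1[H=z]$ with tolerance $1/(nS)$ and predict the sign of the answer. The prediction is correct whenever $\Pr[H=z]>1/(nS)$. The total error is at most $3/n$. ∎

## Appendix B. A criterion for sums of rarely active features

Given vectors $v_1,\dots,v_M$ and $I\subseteq[M]$, let $\bar I=\{j:v_j\in\operatorname{span}(v_i:i\in I)\}$. The sets $\bar I$ are called *flats*, and they are closed under intersection. The *rank* of a set is the dimension of its span. A set is *independent* if its vectors are linearly independent. The next lemma is a Bonferroni-type truncation of Möbius inversion over flats.

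**Lemma 8.** *Let $M\ge2$ and $r\ge1$, and let $Z,\tilde Z$ be random vectors in $\mathbb R^M$. Suppose $\Pr[\tilde Z_i\ne0\ \forall i\in I]\le M^{-4r}$ for every independent $I$ of size $r$. With $\varepsilon_I=\mathrm{TV}(Z_{\bar I},\tilde Z_{\bar I})$,*
$$\mathrm{TV}(Z,\tilde Z)\le2M^{-r}+M^{2r}\sum_{|I|\le r}\varepsilon_I.$$

*Proof.* Fix a measurable $\Phi:\mathbb R^M\to[0,1]$. Let $z^S$ be $z$ with the coordinates outside $S$ set to zero. Define recursively, over flats,
$$\Phi_S(z)=\Phi(z^S)-\sum_{S'\subsetneq S}\Phi_{S'}(z),\qquad\text{and put}\qquad \Phi^{<r}=\sum_{\operatorname{rank}S<r}\Phi_S.$$
By induction, $\Phi_S$ depends only on $z_S$, and $|\Phi_S|$ is at most the number of chains of flats with top element $S$. Every chain of flats of rank below $r$ is a subfamily of $\bar\emptyset,\overline{\{i_1\}},\dots,\overline{\{i_1,\dots,i_{r-1}\}}$ for some $i_1,\dots,i_{r-1}\in[M]$. Therefore
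$$\sum_{\operatorname{rank}S<r}\sup|\Phi_S|\le B:=2^rM^{r-1},\qquad\text{and}\qquad 1+B\le2B\le M^{2r}.$$

Fix $z$ and let $U=\overline{\operatorname{supp}z}$. We claim that $\Phi_S(z)=0$ whenever $S\not\subseteq U$. Indeed, $\Phi(z^S)=\Phi(z^{S\cap U})=\sum_{S'\subseteq S\cap U}\Phi_{S'}(z)$, and the other proper subflats of $S$ contribute zero by induction. It follows that $\Phi(z)=\Phi^{<r}(z)$ when $\operatorname{supp}z$ has rank below $r$. In all cases the difference is at most $1+B$.

By a union bound over independent sets of size $r$, the support of $\tilde Z$ has rank at least $r$ with probability at most $M^{-3r}$. For $Z$, this probability is at most $M^{-3r}+\sum_{|I|=r}\varepsilon_I$. The means of $\Phi^{<r}(Z)$ and $\Phi^{<r}(\tilde Z)$ differ by at most $2B\max_{|I|<r}\varepsilon_I$. Adding the three errors proves the lemma. ∎

Now let $w\sim\mathcal N(0,I_D)$, let $X$ denote the whole input, and consider
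$$f_w(X)=\sum_{i=1}^N\gamma_i(X)\,Y_i(w,X),\qquad\gamma_i\ge0,\quad Y_i\in[0,1].$$
Throughout the appendices, $\kappa=(2N)^{-4}$. Suppose each input $X$ comes with vectors $v_1(X),\dots,v_N(X)$ and a *reference law* $Q_X$ on $[0,1]^N$. For fixed $X,X'$, put $Z=(Y(w,X),Y(w,X'))$ and let $\tilde Z\sim Q_X\otimes Q_{X'}$. Flats in $[2N]$ refer to the vectors $(v_i(X),0)$ and $(0,v_i(X'))$.

**Proposition 9.** *Let $L\ge2N$ and $m\ge C\ln L$. Assume the following.*

*(a) Under $Q_X$, $\Pr[Y_i\ne0\ \forall i\in I]\le\kappa^{|I|}$ for every independent $I$. If $\gamma_i(X)>0$, then $v_i(X)\ne0$ and $Q_X(Y_i\ge1/2)\ge\kappa/6$.*

*(b) For each $I\subseteq[2N]$ with $|I|\le m$, we have $\mathbb E_{X,X'}\mathrm{TV}(Z_{\bar I},\tilde Z_{\bar I})\le Le^{-m}$.*

*(c) The function $\gamma=\max_i\gamma_i$ satisfies $\|\gamma\|\le L$ and $\Pr[\gamma\ge1/L]\ge1/L$.*

*Then there is an $e^{m/10}$-hard class of functions $\alpha(f_w-f_{w'})$ with norms in $[1,2]$, where $0<\alpha\le L^C$ and $\|w\|,\|w'\|\le L^C\sqrt D$.*

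*Proof.* Apply Lemma 8 with $M=2N$ and $r=\lfloor m/(5\ln M)\rfloor\in[1,m]$. There are at most $M^{2r}$ sets of size at most $r$, so
$$\mathbb E_{X,X'}\mathrm{TV}(Z,\tilde Z)\le2M^{-r}+M^{4r}Le^{-m}\le3Le^{-m/5}=:\eta.$$
For independent $w,w'$, the function $F=f_w-f_{w'}$ thus satisfies the first hypothesis of Lemma 2 with $2\eta$.

We next bound its norm from below. The distance between the law of $Y(w,X)$ and $Q_X$ has mean at most $\eta$. By Markov's inequality it exceeds $\kappa/12$ with probability at most $1/(2L)$. So, with probability at least $1/(2L)$, this distance is at most $\kappa/12$ and also $\gamma(X)\ge1/L$. For such $X$, condition (a) gives
$$\Pr_w[f_w(X)\ge1/(2L)]\ge\kappa/12,\qquad\Pr_{w'}[f_{w'}(X)=0]\ge1-N\kappa-\kappa/12\ge1/2.$$
Hence $\mathbb E\|F\|^2\ge\kappa/(192L^3)\ge L^{-15}$. Since $\|F\|\le N\|\gamma\|\le L^2$ always, we get $\Pr[\|F\|\ge L^{-8}]\ge L^{-20}$.

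Cover $[L^{-8},L^2]$ by at most $L^4$ intervals $[t,2t]$ with $t\ge L^{-8}$. For some fixed $\alpha\le L^8$, the event $\alpha\|F\|\in[1,2]$ then has probability at least $L^{-24}$. Let $E$ be its intersection with the event $\|w\|^2+\|w'\|^2\le4DL^{24}$. Markov's inequality gives $\Pr[E]\ge L^{-25}$.

Exchanging $w$ and $w'$ preserves $E$ and negates $F$. Lemma 2, applied to $\alpha F$, gives hardness $L^{-25}/(72\eta)\ge e^{m/10}$. ∎

## Appendix C. Proof of Theorem 4

Let the network use only the first $D=\lfloor\min(d,k/(48R))\rfloor$ features, and write $X$ for these columns. Set $N=n$, $m=D/2$ and $L=6n/p$.

Let $T_\infty$ be the $1$-periodic sum of the symmetric tents with base length $\kappa$ centered at the half-integers. Let $T$ keep the tents in $[-J,J]$, where $J=\lceil3DR\rceil$. Two copies of $T$ use $12J\le k$ ReLUs, with coefficients $O(1/\kappa)$. We apply Proposition 9 to the input $(X,A)$, with
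$$Y_i=T(\langle a_i,Xw\rangle),\qquad v_i=a_i,\qquad\gamma_i=\mathbb 1[a_i\ne0].$$
The reference law is that of $(T_\infty(\langle a_i,\theta\rangle))_i$, for $\theta$ uniform on $(\mathbb R/\mathbb Z)^n$. Linearly independent integer vectors give independent uniform phases, so (a) holds. Condition (c) is immediate.

For (b), condition on the two graphs. Let $\tilde X\in\mathbb R^{2n\times D}$ stack $X$ and $X'$.

*Truncation.* For independent standard Gaussians $g,w\in\mathbb R^D$, we have $\mathbb Ee^{\langle g,w\rangle/2}=(4/3)^{D/2}$. Thus $\Pr[|\langle g,w\rangle|>3D]\le2e^{-D}$. Replacing $T$ by $T_\infty$ in all $2n$ coordinates costs at most $4ne^{-D}$ in expected total variation.

*Equidistribution.* Let $\Lambda$ be the lattice of integer points in the span of the vectors indexed by $I$. Take a basis $u_1,\dots,u_r$ of $\Lambda$, where $r\le D/2$. Every vector indexed by $\bar I$ lies in $\Lambda$. So the periodic version of $Z_{\bar I}$ is a function of
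$$\vartheta=(\langle u_l,\tilde Xw\rangle\bmod1)_{l\le r},$$
and $\tilde Z_{\bar I}$ is the same function of a uniform point of $(\mathbb R/\mathbb Z)^r$.

Given $\tilde X$, the Fourier coefficients of $\vartheta$ are $\exp(-2\pi^2\|\tilde X^\top u\|^2)$ for $u\in\Lambda$. Its distance from uniform is at most their sum over $u\ne0$. Distinct points of $\Lambda$ are at distance at least one, so at most $(2j+3)^r\le(5j)^{D/2}$ of them have norm in $[j,j+1)$. The expected distance is therefore at most
$$\sum_{u\in\Lambda\setminus0}(1+4\pi^2\|u\|^2)^{-D/2}\le\sum_{j\ge1}(5j)^{D/2}(2\pi j)^{-D}\le2e^{-D}.$$
The total error is at most $(4n+2)e^{-D}\le Le^{-m}$. This proves (b) and the theorem. ∎

## Appendix D. Bias-free hardness proofs

### D.1 Tents on a hyperbolic grid

Let $0<\delta\le1$ and $0<\omega\le\delta/3$. Let $T_\infty$ be the sum, over all $j\in\mathbb Z$, of the tents with peak at $\sinh(j\delta)$ and feet at $\sinh(j\delta\pm\omega)$. Their supports are disjoint. Define a law $\nu$ with density
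$$\frac{2\sinh\omega}{\delta\,[1+2y(1-y)(\cosh\omega-1)]}\in\Big[\frac\omega\delta,\frac{3\omega}\delta\Big]\qquad(0<y<1),\tag{2}$$
and with its remaining mass at zero.

**Lemma 10.** *If $U\sim\mathcal N(\mu,\varsigma^2)$ and $\varsigma\ge1$, then*
$$\mathrm{TV}(T_\infty(U),\nu)\le C\exp\Big(\frac{\mu^2}{4\varsigma^2}-\frac1\delta\Big).$$

*Proof.* Fix $y\in(0,1)$. Define $a>0$ and $\psi\in[0,\omega]$ by $ae^{\pm\psi}=(1-y)e^{\pm\omega}+y$. Then $a^2=1+2y(1-y)(\cosh\omega-1)\in[1,2]$.

The tent with peak at $\sinh s$ takes the value $y$ at the two points
$$(1-y)\sinh(s\pm\omega)+y\sinh s=a\sinh(s\pm\psi).$$
The reciprocals of its absolute slopes there are $2\sinh(\omega/2)\cosh(s\pm\omega/2)$. If $g$ is the density of $U$, the density of $T_\infty(U)$ at $y$ is thus $\sum_jP(j\delta)$, where
$$P(s)=2\sinh(\omega/2)\sum_\pm g\big(a\sinh(s\pm\psi)\big)\cosh(s\pm\omega/2).$$

*The integral of $P$.* Substitute $v=s\pm\psi$ in the two terms. The two hyperbolic cosines add up to $2\cosh v\,\cosh(\psi-\omega/2)$. The definition of $a$ and $\psi$ gives $a\cosh(\psi-\omega/2)=\cosh(\omega/2)$. Hence
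$$\int_{\mathbb R}P=4\sinh(\omega/2)\cosh(\psi-\omega/2)\int_{\mathbb R} g(a\sinh v)\cosh v\,dv=\frac{2\sinh\omega}{a^2}.$$
This does not depend on $g$, and $\delta^{-1}\int P$ is exactly (2).

*The discretization error.* We use Theorem 5.1 of Trefethen and Weideman (2014). Suppose $P$ is analytic on $|\operatorname{Im}s|<b$, tends to zero uniformly at infinity there, and has $L^1$ norm at most $B$ on each horizontal line of the strip. Then
$$\Big|\delta\sum_jP(j\delta)-\int_{\mathbb R} P\Big|\le\frac{2B}{e^{2\pi b/\delta}-1}.$$

Our $P$ is entire, and we take $b=1/2$. Write $s\pm\psi=v+i\beta$, $\zeta=a\sinh(v)/\varsigma$ and $\zeta_0=\mu/\varsigma$. With $\zeta_1=\zeta_0\cos\beta/\cos2\beta$,
$$\begin{aligned}\operatorname{Re}\frac{(a\sinh(v+i\beta)-\mu)^2}{\varsigma^2}&=(\zeta\cos\beta-\zeta_0)^2-\Big(\zeta^2+\frac{a^2}{\varsigma^2}\Big)\sin^2\beta\\&=(\zeta-\zeta_1)^2\cos2\beta-\Big(\frac{\zeta_0^2}{\cos2\beta}+\frac{a^2}{\varsigma^2}\Big)\sin^2\beta.\end{aligned}$$
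In the strip we have $\cos2\beta\ge1/2$ and $\sin^2\beta\le1/4$. Therefore
$$|g(a\sinh(v+i\beta))|\le C\varsigma^{-1}e^{\zeta_0^2/4}e^{-(\zeta-\zeta_1)^2/4}.$$
Also $|\cosh(s\pm\omega/2)|\le2\cosh v$ and $d\zeta=a\varsigma^{-1}\cosh v\,dv$. So $P$ decays uniformly, and we may take $B=C\omega e^{\zeta_0^2/4}$.

The two densities thus differ by at most $Ce^{\zeta_0^2/4-1/\delta}$ on $(0,1)$. Both laws place all their remaining mass at zero, which proves the lemma. ∎

### D.2 A criterion for shared bias-free networks

All our architectures have the form
$$f_h(X)=\sum_{i=1}^Nc_i(X)\,h(x_i(X)),\qquad c_i\ge0,\tag{3}$$
with *patches* $x_i(X)\in\mathbb R^D$. For two independent inputs, list their patches together as $x_1,\dots,x_{2N}$. Let $\Gamma_I$ be the Gram matrix of $(x_i/\sqrt D)_{i\in I}$.

**Proposition 11.** *Let $L\ge2N$, $1/L\le\lambda\le1$ and $m\ge C\ln L$. Assume the following.*

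*(i) Almost surely, $\max_ic_i\in[1/L,L]$.*

*(ii) The density of each $x_i^{(1)}$ is at most $L$ times the standard normal density.*

*(iii) For each $I\subseteq[2N]$ with $|I|\le m$, except with probability $Le^{-m}$, we have $\Gamma_I\succeq\lambda\,\mathrm{Id}$ and the diagonal entries of $\Gamma_I$ are at most $4$.*

*Then there is an $e^{m/10}$-hard class of functions $f_h$ with norms in $[1,2]$. Each $h$ is an even bias-free network of width at most $Cm^2/\lambda$, with weights at most $(Lm)^C$.*

*Proof.* In (1), set
$$\delta=\frac\lambda{4m},\qquad\omega=\frac{\kappa\delta}3,\qquad\rho=\sqrt{\frac\lambda{2m}},\qquad J=\Big\lceil\frac{4m}\delta\Big\rceil.$$

*Representation.* Write $T(t)=\sum_l\beta_l\sigma(t-t_l)$, with $3(2J+1)$ knots $t_l$. Compact support gives $\sum_l\beta_l(t-t_l)\equiv0$, so also $T(t)=\sum_l\beta_l\sigma(t_l-t)$. Using the first formula for $u>0$ and the second for $u<0$, we obtain
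$$|u|\,T(z/u)=\sum_l\beta_l\,\sigma(z-t_lu).$$
Thus $h_w$ is a bias-free network of width $O(m^2/\lambda)$, and it is even by (1). The slopes computed in Lemma 10 give $|\beta_l|(1+|t_l|)\le C/\omega$. Divide the argument of unit $l$ by $1+|t_l|$ and multiply its coefficient by the same number. All weights are then at most $(Lm)^{O(1)}$ whenever $\|w\|\le L^{O(1)}\sqrt D$.

*Hardness.* Put $z_i=\langle w,x_i\rangle/\sqrt D$ and $u_i=\rho x_i^{(1)}$. We apply Proposition 9 with $CL^3$ in place of $L$, and with
$$Y_i=T(z_i/u_i),\qquad\gamma_i=c_i|x_i^{(1)}|,\qquad Q_X=\nu^{\otimes N}.$$
Take the $v_i$ to be the standard basis, so that $\bar I=I$.

Condition (a) follows from (2), whose density lies in $[\kappa/3,\kappa]$. By (i) and (ii), $\|\gamma\|\le L^3$. By (ii), $\min_{i\le N}|x_i^{(1)}|\ge1/(2NL)$ with probability at least $1/2$, and then $\gamma\ge L^{-3}$. This gives (c).

For (b), fix $I$. Except with probability $4L^2e^{-m}$, the inputs satisfy the event in (iii), together with $e^{-m}\le|x_i^{(1)}|\le\sqrt{2m}$ for all $i$. Fix such inputs. Then $z_I\sim\mathcal N(0,\Gamma_I)$ and $|u_i|\le\sqrt\lambda$.

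Each $|z_i|$ with $i\in I$ is at most $\sqrt{8m}$ except with probability $2e^{-m}$. In that case $|z_i/u_i|\le4me^m/\sqrt\lambda\le\sinh(4m)$, and $T$ agrees with $T_\infty$ on this range. So replacing $T$ by $T_\infty$ costs at most $2Le^{-m}$.

Now write $z_I=\mu+\sqrt\lambda\,\xi$ in law, where $\mu\sim\mathcal N(0,\Gamma_I-\lambda\,\mathrm{Id})$ and $\xi\sim\mathcal N(0,\mathrm{Id})$ are independent. Except with probability $2Le^{-m}$, every $\mu_i^2$ is at most $8m$. Given such a $\mu$, the variables $z_i/u_i$ are independent Gaussians of variance $\lambda/u_i^2\ge1$. Their ratios of squared mean to variance are $\mu_i^2/\lambda\le2/\delta$. By Lemma 10, each $T_\infty(z_i/u_i)$ is within $Ce^{-1/(2\delta)}\le Ce^{-m}$ of $\nu$.

The errors sum to at most $CL^2e^{-m}$, which proves (b). ∎

We will check (iii) using three standard facts (Vershynin, 2018).

- The singular values of a $d\times r$ standard Gaussian matrix, $r\le d$, lie within $\sqrt r+t$ of $\sqrt d$, except with probability $2e^{-t^2/2}$.
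- (Hanson–Wright) For standard Gaussian $\xi$, $\Pr[|\xi^\top S\xi-\operatorname{tr}S|>t]\le2\exp(-c\min(t^2/\|S\|_F^2,\ t/\|S\|_{\rm op}))$.
- The unit sphere of $\mathbb R^r$ contains a net of at most $9^r$ points $\alpha$ such that $\|S\|_{\rm op}\le2\max_\alpha|\alpha^\top S\alpha|$ for every symmetric $S$.

### D.3 Proof of Theorem 5

By homogeneity we may scale $A$ so that its longest row has norm one. Undoing this scaling only shrinks the weights. Let $b_1,\dots,b_N$ be the unit vectors defining $\lambda_m(A)$.

An even bias-free network satisfies $h(tx)=|t|h(x)$. For such $h$ the GNN has the form (3), where $x_i=X^\top b_i$ and $c_i$ is the sum of the norms of the rows on the line of $b_i$. Conditions (i) and (ii) hold with $L=8n/\lambda$.

For (iii), let $B$ have as columns the vectors $(b_i,0)$ and $(0,b_i)$ indexed by $I$. These are unit vectors and $B^\top B\succeq\lambda\,\mathrm{Id}$. Write $B=US$, where $U$ has orthonormal columns and $S$ is square. If $\tilde X$ stacks the two inputs, the patches are the columns of $(\tilde X^\top U)S$.

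The matrix $\tilde X^\top U$ is $d\times|I|$ standard Gaussian. Its singular values lie in $[\sqrt d/2,3\sqrt d/2]$ except with probability $2e^{-d/32}\le2e^{-m}$. So (iii) holds with $\lambda/4$, and Proposition 11 applies. ∎

### D.4 Proof of Theorem 6

**(a)** Let $\Pi$ be the orthogonal projection onto $V\cong\mathbb R^D$. It commutes with $G$, and we use networks that factor through it. Let $G_V$ be the image of $G$ in $O(V)$. For $o\in G_V$ and $j\le d$, take
$$x_{o,j}=o^{-1}\Pi X_j,\qquad c_{o,j}=\frac{\#\{g\in\mathcal F(X):g|_V=o\}}{\sqrt{|\mathcal F(X)|}}.$$
Conditions (i) and (ii) hold with $L=2d|G|$. Put $m=cs$ and $\lambda=1/2$.

Fix $I$ with $|I|\le m$ and a unit vector $\alpha\in\mathbb R^I$. Let $\xi$ stack the projections of the $2d$ columns of the two inputs, so that $\xi$ is standard Gaussian. Then $\sum_i\alpha_ix_i=B\xi$ for a matrix $B$ with $\|B\|_{\rm op}\le\|\alpha\|_1\le\sqrt m$, and
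$$\|B\|_F^2=D+\sum_{\substack{i\ne i'\\ \text{same column}}}\alpha_i\alpha_{i'}\operatorname{tr}(o_io_{i'}^{-1}).$$
Distinct patches of one column have $o_i\ne o_{i'}$. The sum is therefore at most $m\chi\le D/8$ in absolute value.

Apply Hanson–Wright to $S=B^\top B$, which has $\|S\|_{\rm op}\le m$ and $\|S\|_F^2\le2mD$. It gives $|\alpha^\top\Gamma_I\alpha-1|\le1/4$ except with probability $2e^{-c_1D/m}$, for an absolute constant $c_1>0$. By the net bound, $\|\Gamma_I-\mathrm{Id}\|_{\rm op}\le1/2$ except with probability
$$2\cdot9^me^{-c_1D/m}\le2e^{-m},$$
where we used $m\le c\sqrt D$. This proves (iii). The width in Proposition 11 is $O(m^2)$, which is at most $k$ for small $c$.

**(b)** Write $\mathcal F(X)=\{g(X)\}$, and take $x_j=g(X)^{-1}X_j$ and $c_j=1$. Put $N=d$, $D=n$, $m=n/2$, $L=n^{14}$ and $\lambda=1/L$. Condition (i) is immediate. Condition (ii) holds because $x_j^{(1)}$ is one of the $n$ entries of $X_j$.

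For (iii), we treat all $2d$ patches at once. Permutations preserve norms, so each patch has norm at most $2\sqrt n$ except with probability $e^{-n/2}$.

For fixed $g,g'$, the matrix $[g^{-1}X,\ g'^{-1}X']$ is $n\times2d$ standard Gaussian. If its least singular value is below $\sqrt{\lambda n}$, then some column is within squared distance $2d\lambda n\le n^{-12}$ of the span of the others. Each such squared distance is $\chi^2_l$ with $l=n-2d+1\ge n/2$. Bounding the Gaussian density by its maximum gives $\Pr[\chi_l^2\le t]\le t^{l/2}$. So the event has probability at most $n\cdot n^{-3n}$.

A union bound over the at most $n^{2n}$ pairs $(g,g')$ leaves probability at most $n^{1-n}$. Hence (iii) holds, and Proposition 11 applies with width $O(n^{16})$. ∎

## Appendix E. Proof of Theorem 7

Both classes are closed under scaling, so we may write them in the form (3) as follows.

- For frames, take $D=n$, $N=d|G|$, $x_{g,j}=g^{-1}X_j$ and $c_{g,j}=\mathbb 1[g\in\mathcal F(X)]/\sqrt{d|\mathcal F(X)|}$.
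- For GNNs, take $D=d$, $x_i=X^\top a_i/\|a_i\|$ and $c_i=\|a_i\|/\|A\|_F$, over the $N\le n$ nonzero rows.

In both cases each patch is standard Gaussian, $\sum_ic_i^2=1$, and $\mathbb E\sum_ic_i^2\|x_i\|^2=D$.

*The kernel.* Following Diakonikolas et al. (2020), let $h_0:\mathbb R^2\to\mathbb R$ be the multiple of
$$\sum_{j=1}^\ell(-1)^j\,\big|y_1\cos(\pi j/\ell)+y_2\sin(\pi j/\ell)\big|$$
with unit Gaussian norm. The sum is nonzero because it has kinks. It is an even bias-free network of width $2\ell\le k$.

Since $\ell$ is even, rotation by $\pi/\ell$ negates $h_0$. Its angular frequencies are therefore odd multiples of $\ell$, and it is orthogonal to all polynomials of degree below $\ell$. The squared norms $\beta_l$ of its Hermite components sum to one, and vanish unless $l$ is even and $l\ge\ell$.

Let $B\in\mathbb R^{D\times2}$ be standard Gaussian, put $h_B(x)=h_0(B^\top x)$, and let $f_B$ be the corresponding function (3). Let $t$ be the cosine of the angle between $x$ and $x'$. Homogeneity and the Hermite expansion give
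$$\mathcal K(x,x'):=\mathbb E_B\,h_B(x)h_B(x')=\|x\|\|x'\|\sum_l\beta_lt^l\in\big[0,\ \|x\|\|x'\|\,t^\ell\big].$$
All cross terms in $\mathbb E_B\|f_B\|^2$ are thus nonnegative. Keeping only the diagonal terms gives $\mathbb E_B\|f_B\|^2\ge D$.

*Correlation with a query.* Let $\|\phi\|\le1$ and put $\psi(x)=\sum_i\mathbb E[\phi\,c_i\mid x_i=x]$. Then $\langle\phi,f_B\rangle=\langle\psi,h_B\rangle$ and $\|\psi\|^2\le N\sum_i\|\phi c_i\|^2\le N$. For independent standard Gaussians $x,x'$, the inequality $2uv\le u^2+v^2$ and symmetry give
$$\mathbb E_B\langle\phi,f_B\rangle^2=\mathbb E\,\psi(x)\psi(x')\mathcal K(x,x')\le\mathbb E\,\psi(x)^2\|x'\|^2t^\ell\le ND\,\mathbb Et^\ell.$$
The last step uses that $x$, $\|x'\|$ and $t$ are independent. Moreover,
$$\mathbb Et^\ell=\prod_{i=0}^{\ell/2-1}\frac{2i+1}{D+2i}\le\exp\Big(-\sum_{i=0}^{\ell/2-1}\frac{D-1}{D+2i}\Big)\le(1+\ell/D)^{-(D-1)/2}=:\theta.$$

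*The hard class.* Reweight the law of $B$ by the density $\|f_B\|^2/\mathbb E\|f_B\|^2$. Let $F=\pm f_B/\|f_B\|$, with an independent uniform sign. For every query,
$$\mathbb E\langle\phi,F\rangle^2=\frac{\mathbb E_B\langle\phi,f_B\rangle^2}{\mathbb E_B\|f_B\|^2}\le N\theta.$$
So zero is a valid answer except with probability $N\theta/\tau^2$. As in the proof of Lemma 2, a learner succeeds with probability at most $1/2+qN\theta/\tau^2$. Hence $q\ge\tau^2/(6N\theta)$. ∎
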